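\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Comp}{Comp}

\begin{document}

\title{Inertial dynamics with white noise and the complexity of sampling for strongly quasiconvex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sampling of the Gibbs measure $e^{-f}$, which is the equilibrium of inertial dynamics driven by suitable white noise. The potential $f$ is a $C^2$ strongly quasiconvex function on $\R^n$ with a Lipschitz gradient, a known minimizer and a fixed condition number $\kappa>1$. We first show that the noisy system with implicit Hessian-driven damping can need a time exponential in $n$ to reach equilibrium. We then reduce the sampling problem, at any fixed accuracy, to $\mathcal O(n)$ strongly log-concave ones. The resulting algorithm uses $n^{3/2}$ first-order queries up to logarithms. It uses $n^{1+o(1)}$ queries if the derivatives of all orders satisfy scale-invariant bounds and, by a recent preprint on log-concave sampling, also if $\kappa$ is below an absolute constant $\kappa_0>1$. Finally, we prove that for every $\kappa>1$, every randomized algorithm needs $\Omega(n)$ queries to reach any fixed total variation error below one. The optimal exponent of the dimension is therefore one in these two settings (in the first, for sufficiently large derivative bounds).
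\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be a $\gamma$-strongly quasiconvex function in the sense of Polyak \cite{polyak66}, with an $L$-Lipschitz gradient, and let $\kappa:=L/\gamma$ be its condition number. We are interested in drawing a random point from the probability measure
\begin{equation}\label{gibbs}
\mu_f(dx):=\frac{e^{-f(x)}\,dx}{\int_{\R^n}e^{-f}} .
\end{equation}
This problem takes the place of the minimization of $f$ when gradient dynamics are subject to noise that does not decay.

For minimization, strong quasiconvexity is a good substitute for strong convexity. Lara et al. \cite{lmv} proved exponential convergence of the heavy ball system on this class, and Hadjisavvas et al. \cite{hlmv} treated explicit Hessian-driven damping. Following Alecsa et al. \cite{alp} and Attouch et al. \cite{afk}, Gao et al. \cite{gsh} considered the system with implicit Hessian-driven damping
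\begin{equation}\label{source}
\ddot x(t)+\alpha\dot x(t)+\nabla f\big(x(t)+\beta\dot x(t)\big)=\epsilon(t).
\end{equation}
They obtained exponential convergence for $\epsilon=0$, convergence for square integrable $\epsilon$, and rates for an explicit discretization, which they tested with Gaussian noise of decreasing variance. None of these rates depends on the dimension. It is natural to ask whether the analogy with strong convexity survives when the variance of the noise stays constant.

When $f$ is strongly convex, this regime is well understood. With suitable parameters, the noisy inertial dynamics converge to equilibrium at an exponential rate independent of $n$, with or without Hessian-driven damping \cite{ccbj,lzt}. Altschuler and Chewi \cite{ac} showed that $\kappa\sqrt n$ first-order queries suffice, up to logarithms, to sample \eqref{gibbs}. A recent preprint \cite{oai} lowers this to $n^{o(1)}$ for $\kappa\le2$. Lower bounds under strong log-concavity or log-Sobolev inequalities are studied in \cite{cdllns,zs}. For general smooth nonconvex potentials, the complexity is exponential in $n$ \cite{hz}.

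Less is known for quasiconvex potentials. Bandeira et al. \cite{bmnw} showed that local Markov chains can be exponentially slow on unimodal densities in high dimension. Jensen and Foster \cite{jf} proposed to sample quasiconcave densities through their level sets, in the spirit of volume algorithms \cite{dfk} and nested sampling \cite{skilling}. The closest complexity result concerns a different task. Ge et al. \cite{gll} showed that estimating the normalizing constant of a well-conditioned log-concave density needs $n^{1-o(1)}$ queries, and that about $n^{4/3}$ suffice. To our knowledge, the query complexity of sampling \eqref{gibbs} for strongly quasiconvex $f$ has not been studied.

We show that the analogy with strong convexity fails as soon as $\kappa>1$, and we measure the cost. Throughout, $f$ is of class $C^2$ and its minimizer is known. For fixed $\kappa>1$ and fixed accuracy in total variation, our results are the following.
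\begin{enumerate}
\item[(i)] The version of \eqref{source} whose noise preserves \eqref{gibbs}, defined for $\alpha\beta<1$, can need a time $e^{cn}/(1+\beta)$ to approach equilibrium, even from a warm start (Theorem \ref{slow}).
\item[(ii)] Sampling \eqref{gibbs} reduces to $\mathcal O(n)$ strongly log-concave problems whose condition number does not depend on $n$. This gives an algorithm with $n^{3/2}$ queries up to logarithms. Scale-invariant bounds on the derivatives up to order $k$ lower the exponent to $1+\frac1{k-1}$. If $\kappa\le\kappa_0$, where $\kappa_0>1$ is an absolute constant, the sampler of \cite{oai} gives $n^{1+o(1)}$ without additional smoothness (Theorems \ref{correct} and \ref{upper}).
\item[(iii)] Every randomized algorithm needs $\Omega(n)$ queries, for every $\kappa>1$ and every fixed error below one. This holds even for potentials with scale-invariant bounds on all derivatives (Theorem \ref{lower}).
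\end{enumerate}
Hence the sampling problem is polynomially harder than in the strongly convex case, and its dimension exponent is exactly one in the two settings of Corollary \ref{exponent}. For large $\kappa$ and potentials that are only $C^2$, we leave a gap between the exponents $1$ and $3/2$.

Section 2 fixes the oracle model and collects preliminary results. Section 3 deals with the continuous-time dynamics. The algorithm is analyzed in Section 4, and the lower bound is proved in Section 5.

\section{Preliminaries}

We assume $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of multilinear forms, $B_r$ is the ball of radius $r$ centered at the origin, and $\TV(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$. The notation \eqref{gibbs} is used for any potential. Recall that $f$ is $\gamma$-strongly quasiconvex if
\begin{equation}\label{sqc}
f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2
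\end{equation}
for all $x,y\in\R^n$ and $\lambda\in[0,1]$.

For $\kappa>1$, let $\cQ_n(\kappa)$ be the class of $1$-strongly quasiconvex functions $f\in C^2(\R^n)$ with $\|\nabla^2f\|\le\kappa$ and $f(0)=0=\min f$. Any modulus $\gamma$, minimizer $x^*$ and temperature $T$ reduce to this class through the function $x\mapsto (f(x^*+\sqrt{T/\gamma}\,x)-f(x^*))/T$. For $k\in\{3,4,\dots,\infty\}$ and a sequence $H=(H_j)_{j\ge3}$, let $\cQ_n^k(\kappa,H)$ consist of those $f\in\cQ_n(\kappa)$ that are $C^k$ off the origin and satisfy
\begin{equation}\label{higher}
\|\nabla^jf(x)\|\le H_j\|x\|^{2-j}\qquad\text{for }x\neq0\text{ and all integers }3\le j\le k .
\end{equation}
Both classes are invariant under the rescaling $f\mapsto f_E:=f(\sqrt E\,\cdot)/E$, $E>0$.

A query at $x$ returns $(f(x),\nabla f(x))$. For a class $\mathcal F$, let $\Comp(\mathcal F,\varepsilon)$ be the least $q$ for which some randomized algorithm, with at most $q$ queries on every run, outputs a point whose law is within total variation $\varepsilon$ of $\mu_f$ for every $f\in\mathcal F$. Computation between queries is not counted.

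We use three known results. The third is from a preprint and is needed only for Theorem \ref{upper}(iii) and Corollary \ref{exponent}(ii).

\begin{lemma}[\cite{bl}]\label{BL}
If $U-\frac m2\|\cdot\|^2$ is convex with $m>0$, then $\Var_{\mu_U}(g)\le m^{-1}\int\|\nabla g\|^2d\mu_U$ for every Lipschitz function $g$.
\end{lemma}

\begin{lemma}[\cite{ac}]\label{AC}
For $U\in C^2(\R^d)$ with a known minimizer and $m\Id\preceq\nabla^2U\preceq M\Id$, one can sample $\mu_U$ within total variation $\delta$ using $\frac Mm\sqrt d\,\operatorname{polylog}\big(\frac{Md}{m\delta}\big)$ queries to $U$.
\end{lemma}

\begin{lemma}[\cite{oai}]\label{OAI}
For every $\varsigma>0$ there is a constant $C_\varsigma$ such that, for $U\in C^2(\R^d)$ with a known minimizer and $\Id\preceq\nabla^2U\preceq2\Id$, one can sample $\mu_U$ within total variation $1/10$ using at most $C_\varsigma d^\varsigma$ queries to $U$ on every run.
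\end{lemma}

Two elementary estimates will be used repeatedly. For integrable functions $0\le\phi\le\psi$ with $\int\phi>0$, and for potentials $0\le U\le\frac M2\|\cdot\|^2$,
\begin{equation}\label{elem}
\TV\Big(\frac{\phi}{\int\phi},\frac{\psi}{\int\psi}\Big)\le1-\frac{\int\phi}{\int\psi},
\qquad
\mu_U(B_r)\le\Big(\frac{eMr^2}{n}\Big)^{n/2}.
\end{equation}
The second follows from $\vol(B_1)\le(2\pi e/n)^{n/2}$.

\begin{lemma}\label{basic}
Let $f\in\cQ_n(\kappa)$ and $D(x):=\langle\nabla f(x),x\rangle$. For all $x\in\R^n$:
\begin{enumerate}
\item[\rm(i)] $\frac14\|x\|^2\le f(x)\le\frac\kappa2\|x\|^2$, $\ \frac12\|x\|^2\le D(x)\le\kappa\|x\|^2$ and $\|\nabla f(x)\|\le\kappa\|x\|$;
\item[\rm(ii)] $\nabla^2f(x)[v,v]\ge\|v\|^2$ whenever $v\perp\nabla f(x)$;
\item[\rm(iii)] $\|\nabla f(x)-x\|\le\big(\kappa-1+\pi\sqrt{2\kappa(\kappa^2-1)}\big)\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
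(i) The upper bounds follow from $\|\nabla^2f\|\le\kappa$. Taking $y=0$ and $\lambda\downarrow0$ in \eqref{sqc} gives $D(x)\ge\frac12\|x\|^2$. Integration along the ray gives the lower bound on $f$.

(ii) By \eqref{sqc}, $f(x)\le\max\{f(x+sv),f(x-sv)\}-\frac12s^2\|v\|^2$. It remains to expand at $s=0$.

(iii) Let $E:=f(x)>0$, and let $x_0$ be a point of the surface $\{f=E\}$ closest to the origin. Then $x_0$ maximizes $f$ on the sphere of radius $\|x_0\|$. Thus $\nabla f(x_0)=\lambda x_0$ and $\nabla^2f(x_0)[v,v]\le\lambda\|v\|^2$ for $v\perp x_0$. By (i) and (ii), $1\le\lambda\le\kappa$, so that $\|\nabla f(x_0)-x_0\|\le(\kappa-1)\|x\|$.

A plane through $0$, $x_0$ and $x$ cuts $\{f\le E\}$ in a convex subset of a disc of radius $2\sqrt E$. Hence $x_0$ and $x$ are joined on the surface by a $C^1$ arc of length at most $2\pi\sqrt E\le\pi\sqrt{2\kappa}\|x\|$. For a unit tangent vector $v$ of this arc, (ii) gives $\|\nabla^2f\,v-v\|^2\le\kappa^2-1$. Integrating along the arc proves (iii).
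\end{proof}

We next construct the potential behind both negative results. For $x\ne0$, put
\[
u=u(x):=\log\frac{\|x\|^2}{n},\qquad\theta=\theta(x):=\frac{x}{\|x\|},
\]
and let $I:=[-\frac23\log\kappa,-\frac13\log\kappa]$. Fix a smooth function $\ell:\R\to(-\log\kappa,0)$ such that $\ell(u)=u$ on $I$, $0\le\ell'<1$ off $I$, and $\ell'$ has compact support. Define
\[
f_0(x):=\frac n2\int_{-\infty}^{u(x)}e^{s-\ell(s)}\,ds,\qquad\text{so that}\qquad\nabla f_0(x)=e^{-\ell(u)}x .
\]
There is $\sigma\in(0,1)$ with $1+\sigma\le e^{-\ell}\le\kappa-\sigma$. The eigenvalues of $\nabla^2f_0$ are $e^{-\ell}$ and $e^{-\ell}(1-2\ell')$, so $\|\nabla^2f_0\|\le\kappa-\sigma$. Moreover, $f_0(\sqrt n\,y)/n$ is a fixed smooth function of $\|y\|^2$, and it is quadratic in $y$ on both sides of a fixed annulus. Hence $f_0$ satisfies \eqref{higher} for all $j$, with constants independent of $n$.

In the coordinates $(u,\theta)$, the Lebesgue measure is proportional to $e^{nu/2}du\,d\theta$. Therefore
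\begin{equation}\label{flat}
e^{-f_0(x)}dx\ \propto\ w_n(u)\,du\,d\theta,\qquad w_n:=e^{-n\Theta/2},
\end{equation}
where $\Theta'(u)=e^{u-\ell(u)}-1$ and $\Theta=0$ on $I$. The function $\Theta$ is convex and positive off $I$. Thus $w_n$ converges in $L^1(\R)$ to the indicator function of $I$. In other words, potential and volume balance exactly over a whole range of radii.

\begin{lemma}\label{perturb}
There is $\eta>0$, depending only on $\kappa$, such that $f_0+h\in\cQ_n(\kappa)$ for every $h\in C^2(\R^n)$ with $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le\eta$.
\end{lemma}

\begin{proof}
Let $\eta\le\sigma$ and $f:=f_0+h$. Then $\|\nabla^2f\|\le\kappa$ and $\langle\nabla f(x),x\rangle\ge\|x\|^2$, so only \eqref{sqc} needs a proof.

Write a given line as $z+sv$ with $z\perp v$ and $\|v\|=1$. The function $\psi_0(s):=f_0(z+sv)$ is even, and $\psi_0'(s)\ge(1+\sigma)s$ for $s\ge0$. Let $s_0$ minimize $f(z+sv)$. Then $(1+\sigma)|s_0|\le\eta(\|z\|+|s_0|)$, so $|s_0|\le\eta\|z\|$. If $z\neq0$, we also have $|\psi_0'''|\le C/\|z\|$ with $C=C(\kappa)$. Consequently,
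\[
\psi(s):=f(z+(s_0+s)v)=\psi_0(s)+R(s),\qquad R'(0)=0,\quad|R''|\le(C+1)\eta .
\]
Choose $\eta$ with $(C+1)\eta\le\sigma^2/3$. Then $s\psi'(s)\ge(1+\frac\sigma2)s^2$ for all $s$. We must show that, for $s_1<s<s_2$,
\begin{equation}\label{goal}
\max\{\psi(s_1),\psi(s_2)\}-\psi(s)\ge\tfrac12(s_2-s)(s-s_1).
\end{equation}
By reflection, assume $|s_1|\le s_2$. The right side of \eqref{goal} is then at most $\frac12(s_2^2-s^2)$. We distinguish three cases.

(a) If $s\ge0$, then $\psi(s_2)-\psi(s)\ge\frac12(s_2^2-s^2)$.

(b) If $s<0$ and $s_2\le(1+\frac\sigma2)|s|$, then
\[
\psi(s_1)-\psi(s)\ge\tfrac12\big(1+\tfrac\sigma2\big)(|s_1|+|s|)(s-s_1)\ge\tfrac12(s_2-s)(s-s_1).
\]

(c) If $s<0$ and $s_2>(1+\frac\sigma2)|s|$, then $s_2^2-s^2\ge\frac\sigma3(s_2^2+s^2)$. Since $\psi_0$ is even,
\[
\psi(s_2)-\psi(s)\ge\tfrac{1+\sigma}2(s_2^2-s^2)-\tfrac{\sigma^2}6(s_2^2+s^2)\ge\tfrac12(s_2^2-s^2).
\]
Thus \eqref{goal} holds in every case.
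\end{proof}

\section{The continuous-time dynamics}

In the variables $z=x+\beta\dot x$ and $v=\dot x$, the unperturbed system \eqref{source} is the drift part of
\begin{equation}\label{sde}
\left\{
\begin{aligned}
dz&=\big((1-\alpha\beta)v-\beta\nabla f(z)\big)\,dt+\sqrt{2\beta}\,dW_1,\\
dv&=-\big(\alpha v+\nabla f(z)\big)\,dt+\sqrt{2\alpha/(1-\alpha\beta)}\,dW_2 .
\end{aligned}
\right.
\end{equation}
Here $\alpha>0$, $\beta\ge0$, $\alpha\beta<1$, and $W_1,W_2$ are independent Brownian motions. Up to scaling, this is the dynamics of \cite{lzt}. For $\beta=0$ it is \eqref{source} with white noise in place of $\epsilon$. Its generator $\mathcal L$ is the sum of a Hamiltonian part and two reversible parts, each of which preserves
\[
\Pi:=\mu_f\otimes\mathcal N\big(0,(1-\alpha\beta)^{-1}\Id\big).
\]

\begin{theorem}\label{slow}
For every $\kappa>1$ there is $c>0$ such that, for all large $n$, some $f\in\cQ_n(\kappa)$ has the following property. For all $\alpha>0$ and $\beta\ge0$ with $\alpha\beta<1$, the system \eqref{sde} has a solution whose initial law is at most $3\Pi$ and which satisfies
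\[
\TV\big(\operatorname{law}(z(t)),\mu_f\big)\ge\frac13\qquad\text{for }0\le t\le\frac{e^{cn}}{1+\beta}.
\]
\end{theorem}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, positive exactly on the open middle third of $I$, and equal to $1$ on an interval $J$ of positive length. By Lemma \ref{perturb}, $f:=f_0+nb\chi(u)$ belongs to $\cQ_n(\kappa)$ for a small $b=b(\kappa)>0$. By \eqref{flat}, the density of $u$ under $\mu_f$ is proportional to $w_ne^{-nb\chi}$. So the mass of each outer third of $I$ tends to $1/2$, while $\mu_f(u\in J)\le e^{-bn}$.

Start from $\Pi$ conditioned on $u(z)$ lying in the left third of $I$. For large $n$ this law is at most $3\Pi$, and by invariance the same holds at all later times. Let $\omega(z)\in[0,1]$ be a fixed smooth function of $u(z)$, equal to $0$ on the left of $J$ and to $1$ on its right. Its derivatives are supported in $\{u\in J\}$, where $\|\nabla\omega\|\le C/\sqrt n$, $\|\nabla^2\omega\|\le C/n$ and $\|\nabla f\|\le C\sqrt n$, with $C=C(\kappa)$. Since
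\[
\mathcal L\omega=(1-\alpha\beta)\langle v,\nabla\omega\rangle+\beta\big(\operatorname{tr}\nabla^2\omega-\langle\nabla f,\nabla\omega\rangle\big),
\]
It\^o's formula gives
\[
\Ex\,\omega(z(t))\le3t\int|\mathcal L\omega|\,d\Pi\le C'(1+\beta)\,t\,e^{-bn}.
\]
On the other hand, $\int\omega\,d\mu_f\ge2/5$ for large $n$. The claim follows with $c=b/2$.
\end{proof}

\begin{remark}
The mechanism is a free energy barrier, as in \cite{bmnw}. Theorem \ref{slow} shows that such a barrier is compatible with strong quasiconvexity for every $\kappa>1$. This threshold is exact: for $\kappa=1$, the proof of Lemma \ref{basic}(iii) forces $f=\frac12\|\cdot\|^2$.
\end{remark}

The barrier lies between level sets. We now show that a single sublevel set gives rise to a strongly convex potential with dimension-free constants. For $E>0$, let $K_E:=\{f\le E\}$, and let $p_E$ be the gauge of the convex body $E^{-1/2}K_E=\{f_E\le1\}$. For $x\neq0$, put
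\[
y_E(x):=\frac{\sqrt E\,x}{p_E(x)},\qquad\nu_E:=\mu_{p_E^2/2}.
\]
Thus $y_E(x)$ is the point where the ray through $x$ meets $\{f=E\}$.

\begin{theorem}\label{gauge}
For $f\in\cQ_n(\kappa)$ and $E>0$, the function $p_E$ is $C^2$ off the origin, and there
\[
m\Id\preceq\nabla^2\big(\tfrac12p_E^2\big)\preceq M\Id,\qquad m=\frac1{8\kappa},\quad M=11\kappa^4 .
\]
There is an absolute constant $\kappa_0>1$ such that one may take $m=0.45$ and $M=0.55$ when $\kappa\le\kappa_0$.
\end{theorem}

\begin{proof}
Replacing $f$ by $f_E$, assume $E=1$, and write $p=p_1$ and $y=x/p(x)$. By Lemma \ref{basic}, $2/\kappa\le\|y\|^2\le4$ and $1/\kappa\le D(y)\le4\kappa$. So $p$ is $C^2$ off the origin by the implicit function theorem. Differentiating $p\,(f(x/p)-1)=0$ twice gives
\begin{equation}\label{dp}
\nabla p=\frac{\nabla f(y)}{D(y)},\qquad p\,\nabla^2p[v,v]=\frac{\nabla^2f(y)[w,w]}{D(y)},\qquad w:=v-\langle\nabla p,v\rangle y .
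\end{equation}
Since $w\perp\nabla f(y)$, Lemma \ref{basic}(ii) shows that $\nabla^2(\frac12p^2)[v,v]$ lies between
\begin{equation}\label{Apm}
A_-:=\langle\nabla p,v\rangle^2+\frac{\|w\|^2}{D(y)}\qquad\text{and}\qquad A_+:=\langle\nabla p,v\rangle^2+\frac{\kappa\|w\|^2}{D(y)} .
\end{equation}
From $\|v\|\le\|w\|+2|\langle\nabla p,v\rangle|$ and the Cauchy--Schwarz inequality, we get $\|v\|^2\le(D(y)+4)A_-\le8\kappa A_-$. Furthermore,
\begin{equation}\label{pw}
\|\nabla p\|\le\frac{2\kappa}{\|y\|}\le\sqrt2\,\kappa^{3/2},\qquad\|w\|\le3\kappa\|v\|,
\end{equation}
which gives $A_+\le11\kappa^4\|v\|^2$.

Now let $\kappa\downarrow1$ and $\|v\|=1$. By Lemma \ref{basic}(iii), the following hold uniformly in $n$, $f$, $x$ and $v$:
\[
\|y\|^2=2+o(1),\quad D(y)=2+o(1),\quad\nabla p=\tfrac12y+o(1),\quad\|w\|^2=1-\tfrac12\langle y,v\rangle^2+o(1).
\]
Hence $A_\pm=\frac12+o(1)$, which proves the last assertion.
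\end{proof}

\section{The level-set sampling algorithm}

The identity $e^{-f(x)}=\int_0^\infty e^{-E}\mathbf 1_{K_E}(x)\,dE$ expresses $\mu_f$ as a mixture of the uniform laws on the sets $K_E$, with weights proportional to $e^{-E}\vol(K_E)$. We estimate these weights through ratios of consecutive volumes, as in \cite{dfk,jf,skilling}. The main point is that, by Theorem \ref{gauge}, $\mathcal O(n)$ levels with one sample each suffice.

We use the following consequences of polar coordinates. If $X\sim\nu_E$, then $p_E(X)$ and $\theta(X)$ are independent, and $p_E(X)^2$ has the $\chi^2_n$ law. The density of $\theta(X)$ is proportional to $\|y_E(\theta)\|^n$. If $\xi$ is independent and uniform on $[0,1]$, then $\xi^{1/n}y_E(X)$ is uniform on $K_E$. These facts do not require convexity of the gauge.

The gauge cannot be evaluated exactly with finitely many queries, and its square need not be $C^2$ at the origin. The next lemma removes both difficulties. The constants $m$ and $M$ are those of Theorem \ref{gauge}.

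\begin{lemma}\label{computable}
Let $f\in\cQ_n(\kappa)$, $E>0$, $r>0$ and $0<\tau<1$. There are a positively homogeneous function $\tilde p_E$ and a function $U_E\in C^2(\R^n)$, with $U_E(0)=0=\min U_E$, such that:
\begin{enumerate}
\item[\rm(i)] $p_E\le\tilde p_E\le(1+\tau)p_E$ and $\|\nabla\tilde p_E-\nabla p_E\|\le\tau$ off the origin;
\item[\rm(ii)] $0.9m\Id\preceq\nabla^2U_E\preceq1.1M\Id$;
\item[\rm(iii)] $\TV(\mu_{U_E},\mu_{\tilde p_E^2/2})\le(3Mr^2/n)^{n/2}$ and $\TV(\mu_{\tilde p_E^2/2},\nu_E)\le n\tau$;
\item[\rm(iv)] a query to $\tilde p_E$ or $U_E$ can be answered exactly with $\mathcal O(\kappa^2\log(2\kappa/\tau))$ queries to $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $E=1$ and keep the notation of \eqref{dp} and \eqref{Apm}. With $c:=1/(5\kappa)$, define
\[
\Psi(x,s):=s+cs\big(f(x/s)-1\big),\qquad q_0(x):=\sqrt\kappa\,\|x\|,\qquad q_{i+1}(x):=\Psi(x,q_i(x)).
\]
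These functions are positively homogeneous, so let $\|x\|=\|v\|=1$. For $p\le s\le q_0$, Lemma \ref{basic} gives
\[
\partial_s\Psi=1-c\big(D(x/s)+1-f(x/s)\big)\in[0,\rho],\qquad\rho:=1-\frac1{10\kappa^2}.
\]
As $\Psi(x,p)=p$, it follows that $0\le q_i-p\le\rho^i(q_0-p)$. Put $y_i:=x/q_i$, $a_i:=\partial_s\Psi(x,q_i)$ and $w_i:=v-\langle\nabla q_i,v\rangle y_i$. The chain rule gives
\begin{align}
\nabla q_{i+1}&=a_i\nabla q_i+c\nabla f(y_i),\label{rec1}\\
\nabla^2q_{i+1}[v,v]&=a_i\nabla^2q_i[v,v]+\frac c{q_i}\nabla^2f(y_i)[w_i,w_i].\label{rec2}
\end{align}
In particular, $q_i(x)$ and $\nabla q_i(x)$ are computed exactly with $i$ queries.

Let $e_i$ denote any quantity of norm at most $(2\kappa)^C(i+1)^C\rho^i$, with an absolute constant $C$. Since $0\le a_i\le\rho$, a real sequence with $b_0\le e_0$ and $b_{i+1}\le a_ib_i+e_i$ satisfies $b_i\le e_i$. Put $a:=1-cD(y)$. Then $y_i-y=e_i$ and $a_i-a=e_i$. Comparing \eqref{rec1} with the identity $\nabla p=a\nabla p+c\nabla f(y)$, we obtain $\nabla q_i-\nabla p=e_i$. Hence $w_i-w=e_i$ and $\langle\nabla f(y_i),w_i\rangle=e_i$.

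Since $\|\nabla f(y_i)\|\ge1/(2\sqrt\kappa)$, the vector $w_i$ is within $e_i$ of $\nabla f(y_i)^\perp$. Lemma \ref{basic}(ii) now yields
\[
\|w\|^2-e_i\le\nabla^2f(y_i)[w_i,w_i]\le\kappa\|w\|^2+e_i .
\]
The number $b:=\|w\|^2/(pD(y))$ satisfies $b=ab+c\|w\|^2/p$. Therefore \eqref{rec2} gives $b-e_i\le\nabla^2q_i[v,v]\le\kappa b+e_i$, and so
\[
A_--e_i\le\nabla^2\big(\tfrac12q_i^2\big)[v,v]\le A_++e_i .
\]
Take $\tilde p:=q_i$ with $i=\lceil C'\kappa^2\log(2\kappa/\tau)\rceil$, where $C'$ is a large absolute constant. Then (i) holds, and the eigenvalues of $\nabla^2(\frac12\tilde p^2)$ lie in $[m-\frac m{20},M+\frac m{20}]$.

Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $0<d\le1$, define
\begin{equation}\label{cutoff}
U(x):=\frac m2\|x\|^2+\zeta\Big(d\log\frac{\|x\|}r\Big)\Big(\frac12\tilde p(x)^2-\frac m2\|x\|^2\Big).
\end{equation}
The last bracket is homogeneous of degree two, and its Hessian has norm at most $2M$. So the terms of $\nabla^2U$ that contain derivatives of $\zeta$ have norm $\mathcal O(dM)$. They are at most $m/20$ if $d$ is a small absolute multiple of $m/M$. The remaining terms form a convex combination of $m\Id$ and $\nabla^2(\frac12\tilde p^2)$. This proves (ii), and (iv) is clear.

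The measures $\mu_U$ and $\mu_{\tilde p^2/2}$ have the same conditional law outside $B_r$. By \eqref{elem}, each gives $B_r$ mass at most $(3Mr^2/n)^{n/2}$. This is the first bound in (iii). The second follows from \eqref{elem}, since $\tilde p\ge p$ and $\int e^{-\tilde p^2/2}\ge(1+\tau)^{-n}\int e^{-p^2/2}$.
\end{proof}

We now fix the parameters. Given $0<\varepsilon<1$, let $\delta:=\varepsilon/10$ and
\begin{gather*}
E_-:=\frac{\delta n}{4e\kappa},\qquad E_+:=n\log(4\kappa)+2\log\frac1\delta,\qquad\Lambda:=\log\frac{E_+}{E_-},\\
N:=\Big\lceil\frac{8\cdot10^4\,\kappa^8\Lambda^2n}{\delta^2}\Big\rceil,\qquad\Delta:=\frac\Lambda N,\qquad E_j:=E_-e^{j\Delta}\quad(0\le j\le N),\qquad E_{N+1}:=+\infty .
\end{gather*}
Note that $1\le\Lambda=\mathcal O(\log(2\kappa/\varepsilon))$, so $N=\mathcal O(n)$ for fixed $\kappa$ and $\varepsilon$. Note also that $\kappa n\Delta\le1$ and $E_{j+1}-E_j\le E_+\Delta\le\delta$ for $j<N$. We apply Lemma \ref{computable} with $\tau:=\delta/(100nN)$ and with $r$ defined by $(3Mr^2/n)^{n/2}=n\tau$. For $0\le j<N$ and $x\neq0$, put
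\[
g_j(x):=n\log\frac{\|y_{E_{j+1}}(x)\|}{\|y_{E_j}(x)\|}.
\]
Let $\tilde g_j$ be the same expression with $\tilde p$ in place of $p$, so that $|\tilde g_j-g_j|\le n\tau$. Both functions are set to $0$ at the origin.

\begin{lemma}\label{variance}
For $0\le j<N$ and $X\sim\nu_{E_j}$, we have $\|\nabla g_j(x)\|\le12\kappa^3n\Delta/\|x\|$ and
\[
0\le\log\frac{\vol(K_{E_{j+1}})}{\vol(K_{E_j})}-\Ex g_j(X)\le\Var g_j(X)\le800\kappa^8n\Delta^2 .
\]
\end{lemma}

\begin{proof}
Differentiating $f(y_E(x))=E$ in $E$ gives
\[
g_j(x)=n\int_{E_j}^{E_{j+1}}\frac{E}{D(y_E(x))}\,\frac{dE}E .
\]
By Lemma \ref{basic}, $0<E/D(y_E)\le\kappa$, so $0\le g_j\le\kappa n\Delta\le1$. By \eqref{pw}, the Jacobian of $y_E$ has norm at most $3\kappa\|y_E\|/\|x\|$. Also $\|\nabla D(y)\|\le2\kappa\|y\|$ and $\|y\|^2\le2D(y)$. Hence the gradient of $E/D(y_E(x))$ has norm at most $12\kappa^3/\|x\|$, which proves the first claim.

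Let $\bar g:=g_j-\Ex g_j(X)$ and $p:=p_{E_j}$. By \eqref{pw} and $p\le\sqrt{\kappa/2}\,\|\cdot\|$, the function $p\bar g$ is Lipschitz with constant $10\kappa^{7/2}n\Delta$. The variables $p(X)$ and $\bar g(X)$ are independent, and $\Ex p(X)^2=n$. Thus Theorem \ref{gauge} and Lemma \ref{BL} give
\[
n\Var g_j(X)=\Var\big(p(X)\bar g(X)\big)\le8\kappa\cdot100\kappa^7n^2\Delta^2 .
\]
Finally, the ratio of volumes equals $\Ex e^{g_j(X)}$ by polar coordinates. The remaining inequalities follow from $1+z\le e^z\le1+z+z^2$ for $|z|\le1$.
\end{proof}

Call a random family $(\hat X_0,\dots,\hat X_{N-1})$ a \emph{batch} if it can be coupled with independent vectors $X_j\sim\nu_{E_j}$ so that
\begin{equation}\label{batch}
\mathbb P\Big(\sum_{j<N}|g_j(\hat X_j)-g_j(X_j)|\le\frac\delta2\Big)\ge\frac45 .
\end{equation}
In particular, any family within total variation $1/10$ of $\bigotimes_{j<N}\mu_{U_{E_j}}$ is a batch, because $2Nn\tau\le1/10$. The level-set algorithm, denoted by (LSA), consists of three steps.
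\begin{enumerate}
\item[1.] Generate $2\lceil4\log(1/\delta)\rceil+1$ independent batches. For $0\le j\le N$, let $S_j$ be the median over the batches of $\sum_{i<j}\tilde g_i(\hat X_i)$.
\item[2.] Choose $j\in\{0,\dots,N\}$ with probability proportional to $e^{S_j}(e^{-E_j}-e^{-E_{j+1}})$.
\item[3.] Draw $X$ within total variation $\delta/2$ of $\mu_{U_{E_j}}$, and an independent $\xi$ uniform on $[0,1]$. Output $\xi^{1/n}\sqrt{E_j}\,X/\tilde p_{E_j}(X)$.
\end{enumerate}

\begin{theorem}\label{correct}
For every $f\in\cQ_n(\kappa)$ and $0<\varepsilon<1$, the output of {\rm(LSA)} is within total variation $\varepsilon$ of $\mu_f$.
\end{theorem}

\begin{proof}
Let $L_j:=\log(\vol(K_{E_j})/\vol(K_{E_0}))$. By Lemma \ref{variance} and the choice of $N$, we have $\sum_j\Var g_j(X_j)\le\delta^2/100$. By Kolmogorov's maximal inequality, with probability at least $99/100$ all partial sums of the $g_j(X_j)$ are within $\delta$ of their means. These means are within $\delta^2/100$ of the numbers $L_j$. Together with \eqref{batch} and $Nn\tau=\delta/100$, this shows that a batch satisfies
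\[
\max_{0\le j\le N}\Big|\sum_{i<j}\tilde g_i(\hat X_i)-L_j\Big|\le2\delta
\]
with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches do so with probability at least $1-\delta$. In that case $\max_j|S_j-L_j|\le2\delta$. By \eqref{elem}, the law of $j$ is then within $4\delta$ of the law obtained with $L_j$ in place of $S_j$.

Given $j$, the vector $X$ is within $\delta/2+n\tau$ of $\mu_{\tilde p_{E_j}^2/2}$. An exact sample of this measure would make the output uniform on a set lying between $(1+\tau)^{-1}K_{E_j}$ and $K_{E_j}$. So the output is within $\delta/2+2n\tau\le\delta$ of the uniform law on $K_{E_j}$.

Altogether, the output is within $6\delta$ of the law with density proportional to
\[
\phi:=\sum_{j=0}^N\big(e^{-E_j}-e^{-E_{j+1}}\big)\mathbf 1_{K_{E_j}} .
\]
We have $\phi\le e^{-f}$ everywhere, and $\phi\ge e^{-\delta}e^{-f}$ on $\{E_-\le f\le E_+\}$. By Lemma \ref{basic}(i) and \eqref{elem},
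\[
\mu_f(f\le E_-)\le\Big(\frac{4e\kappa E_-}n\Big)^{n/2}\le\delta,\qquad
\mu_f(f>E_+)\le e^{-E_+/2}\frac{\int e^{-f/2}}{\int e^{-f}}\le e^{-E_+/2}(4\kappa)^{n/2}=\delta .
\]
Thus $\int\phi\ge(1-3\delta)\int e^{-f}$, and \eqref{elem} bounds the total error by $9\delta\le\varepsilon$.
\end{proof}

It remains to count the queries. In part (ii) below, the batches are produced by an explicit discretization of an undamped inertial system.

\begin{theorem}\label{upper}
Let $\kappa>1$ and $0<\varepsilon<1$.
\begin{enumerate}
\item[\rm(i)] $\Comp(\cQ_n(\kappa),\varepsilon)\le\kappa^{15}\varepsilon^{-2}n^{3/2}\operatorname{polylog}(\kappa n/\varepsilon)$.
\item[\rm(ii)] For finite $k\ge3$, $\Comp(\cQ^k_n(\kappa,H),\varepsilon)\le C\,n^{1+\frac1{k-1}}\log^2n$, where $C$ depends only on $\kappa,\varepsilon,k,H$.
\item[\rm(iii)] If $\kappa\le\kappa_0$ and $\varsigma>0$, then $\Comp(\cQ_n(\kappa),\varepsilon)\le C\,n^{1+\varsigma}$, where $C$ depends only on $\varepsilon$ and $\varsigma$.
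\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{computable}, each $U_E$ has condition number $\mathcal O(\kappa^5)$. By Lemma \ref{AC}, Step 3 therefore costs $\kappa^7\sqrt n\operatorname{polylog}(\kappa n/\varepsilon)$ queries. Evaluating the $\tilde g_j$ on one batch costs $\mathcal O(N\kappa^2\log(2\kappa/\tau))$ queries. We only have to generate a batch.

(i) Sample each $\mu_{U_{E_j}}$ independently by Lemma \ref{AC}, with error $1/(10N)$.

(ii) In this part, $c$ and $C$ depend only on $\kappa,\varepsilon,k,H$. By (i), we may assume that $n$ is large. Fix a level $E=E_j$. Let $F$ be given by \eqref{cutoff}, with the exact gauge $p_E$ in place of $\tilde p$ and with radius $r_0:=(12M)^{-1/2}$. The proof of Lemma \ref{computable} shows that $0.9m\Id\preceq\nabla^2F\preceq1.1M\Id$. The function $nF(\cdot/\sqrt n)$ is \eqref{cutoff} with radius $r_0\sqrt n$. The same proof thus shows that $\mu_{nF}(B_{r_0})\le2^{-n}$, and that $\mu_{nF}$ is within $2^{-n}$ of the law of $X/\sqrt n$ for $X\sim\nu_E$.

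Differentiating the first identity in \eqref{dp} and using \eqref{higher}, we see that the derivatives of $p_E$ up to order $k$ are bounded by $C$ on the unit sphere. Since $p_E$ is homogeneous and $F$ is quadratic near the origin, $\|\nabla^iF\|\le C$ on $\R^n$ for $2\le i\le k$.

Let $\Phi(x_0,v_0):=x(T)$, where
\begin{equation}\label{ham}
\ddot x(t)+\nabla F(x(t))=0,\qquad x(0)=x_0,\quad\dot x(0)=v_0 .
\end{equation}
We recall the contraction argument of \cite{ms}. The difference $z$ of two solutions with the same initial velocity satisfies $\ddot z=-A(t)z$, with $0.9m\Id\preceq A(t)\preceq1.1M\Id$. Hence, for small $T$,
\[
z(T)=\Big(\Id-\int_0^T(T-t)A(t)\,dt\Big)z(0)+\mathcal O(M^2T^4)\|z(0)\| .
\]
We can therefore fix $T=T(\kappa)$ such that $\Phi(\cdot,v_0)$ is $(1-c)$-Lipschitz for every $v_0$. With independent $v_i\sim\mathcal N(0,\Id/n)$, the chain $x_{i+1}=\Phi(x_i,v_i)$ preserves $\mu_{nF}$, by conservation of energy and of volume. Start it from $x_0\sim\mu_{nF}$. By Gaussian concentration, there is $R=R(\kappa)$ such that, for each $i$,
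\begin{equation}\label{event}
r_0\le\|x_i\|\le R\quad\text{and}\quad\|v_i\|\le2
\end{equation}
with probability at least $1-Ce^{-cn}$.

Let $\hat\Phi$ be the approximation of $\Phi$ by a fixed explicit Runge--Kutta method of order $k-1$ with step $h$, using gradients of $F$ with error at most $h^{k-1}$. By Lemma \ref{computable}(i) and (iv), such a gradient costs $C\log(1/h)$ queries on bounded sets. The standard error estimate \cite[Section II.3]{hnw} gives
\[
\|\hat\Phi(x,v)-\Phi(x,v)\|\le Ch^{k-1}\qquad\text{for }\|x\|\le2R+1,\ \|v\|\le2 .
\]
The constant does not depend on $n$. Indeed, the Taylor remainders in this estimate are finite sums of compositions of derivatives of order at most $k-1$ of the field $(v,-\nabla F(x))$, and these are bounded in operator norm.

Put $\hat x_0:=0$ and $\hat x_{i+1}:=\hat\Phi(\hat x_i,v_i)$. As long as \eqref{event} holds, induction gives
\[
\|\hat x_i-x_i\|\le(1-c)^iR+Ch^{k-1}\le R+1
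\]
for small $h$. Given $c_1>0$, we reach $\|\hat x_i-x_i\|\le c_1/n$ with $h$ of order $n^{-1/(k-1)}$ and $i$ of order $\log n$. Let $\hat X_j$ be this last iterate. The function $g_j$ depends only on the direction, and Lemma \ref{variance} gives
\[
|g_j(\hat X_j)-g_j(x_i)|\le24\kappa^3c_1\Delta/r_0 .
\]
Run this procedure independently for all levels, and choose $c_1$ so that $24\kappa^3c_1\Lambda/r_0\le\delta/2$. The total probability of the exceptional events is $\mathcal O(Ne^{-cn}\log n)$, so \eqref{batch} holds. The cost is $CNn^{1/(k-1)}\log^2n$.

(iii) Consider the potential $\sum_{j<N}U_{E_j}(x_j)$ on $\R^{Nn}$. By Theorem \ref{gauge} and Lemma \ref{computable}, its Hessian lies between $0.405\,\Id$ and $0.605\,\Id$. After a dilation, Lemma \ref{OAI} with exponent $\varsigma/3$ applies and yields a batch with $C(Nn)^{\varsigma/3}$ queries to this potential. Each of them costs $CN\log n$ queries to $f$. Since $N\le Cn$, the claim follows.
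\end{proof}

\begin{remark}
Step 1 has to be carried out only once. On the event that it succeeds, each further sample needs only Steps 2 and 3, that is, one strongly log-concave sample. Any improvement of Lemma \ref{AC} can be substituted in Theorem \ref{upper}(i).
\end{remark}

\section{The lower complexity bound}

We perturb $f_0$ by a random quadratic form. Because of the balance \eqref{flat}, a shift of order $1/n$ in all eigenvalues of this form decides at which radius the Gibbs measure lies. Such a shift cannot be detected with $o(n)$ queries. The conditioning argument for Gaussian matrices is standard; see, for example, \cite{ser}.

\begin{theorem}\label{lower}
For every $\kappa>1$ there is a sequence $H^0$ with the following property. For every $0<\varepsilon<1$ there is $c>0$ such that, for all large $n$,
\[
\Comp(\cQ_n(\kappa),\varepsilon)\ge\Comp(\cQ_n^\infty(\kappa,H^0),\varepsilon)\ge cn .
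\]
The bound remains valid if each query also returns a Hessian-vector product $\nabla^2f(x)v$.
\end{theorem}

\begin{proof}
\emph{The potentials.} Let $\delta:=(1-\varepsilon)/5$. Fix a smooth, compactly supported function $\chi:\R\to[-1,1]$ that is strictly increasing on $I$. Split $I$ into $K:=\lceil1/\delta\rceil$ disjoint intervals $I_1,\dots,I_K$ of equal length, with midpoints $u_1,\dots,u_K$. Let $\rho_i$ be the probability measure on $\R$ with density proportional to
\[
w_n(u)\exp\big(-\lambda(\chi(u)-\chi(u_i))^2\big).
\]
Since $w_n\to\mathbf 1_I$ in $L^1$, we can fix $\lambda=\lambda(\kappa,\varepsilon)>0$ such that $\rho_i(I_i)\ge1-\delta$ for all $i$ and all large $n$.

For a symmetric matrix $B$ and a constant $0<b\le\delta$, define
\[
f_B(x):=f_0(x)+\frac{nb}2\chi(u)\langle B\theta,\theta\rangle+\Big(\frac{nb^2}4+\lambda\Big)\chi(u)^2 .
\]
Suppose that $\|B\|\le4$ and $n\ge\lambda/b$. Then $f_B-f_0=n\,h(\cdot/\sqrt n)$, where $h$ is supported in a fixed annulus and $\|\nabla^jh\|\le C_jb$, with $C_j$ depending only on $j$ and $\kappa$. Fix $b$ such that $C_2b\le\eta$. By Lemma \ref{perturb}, $f_B\in\cQ_n^\infty(\kappa,H^0)$ for a sequence $H^0$ that depends only on $\kappa$.

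Let $G$ be a symmetric matrix with independent centered Gaussian entries, of variance $2/n$ on the diagonal and $1/n$ above it. For $0\le i\le K$, hypothesis $i$ is
\[
B=G+\frac{s_i}n\Id,\qquad s_0:=0,\qquad s_i:=-\frac{4\lambda\chi(u_i)}b\quad(i\ge1).
\]
Since $\|G\|\to2$ in probability \cite{agz}, the function $f_B$ belongs to $\cQ_n^\infty(\kappa,H^0)$ with probability at least $1-\delta$ for large $n$.

\emph{The Gibbs measures.} Fix $i\ge1$. By \eqref{flat}, the law of $u$ under $\mu_{f_B}$ is proportional to $Z(u)\rho_i(du)$, where
\[
Z(u):=\int\exp\Big(-\frac{nb\chi(u)}2\langle G\theta,\theta\rangle-\frac{nb^2\chi(u)^2}4\Big)d\theta
\]
and $d\theta$ is the uniform probability on the sphere. The Gaussian variables $\langle G\theta,\theta\rangle$ and $\langle G\theta',\theta'\rangle$ have covariance $\frac2n\langle\theta,\theta'\rangle^2$. Hence $\Ex Z(u)=1$ and
\[
\Ex Z(u)^2=\iint\exp\Big(\frac{nb^2\chi(u)^2}2\langle\theta,\theta'\rangle^2\Big)d\theta\,d\theta'\le(1-b^2)^{-1/2}\le1+b^2 .
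\]
Here we used that the moments of $n\langle\theta,\theta'\rangle^2$ are at most those of a $\chi^2_1$ variable. The total variation distance between $\rho_i$ and the normalization of $Z\rho_i$ is at most $\int|Z-1|\,d\rho_i$, whose expectation is at most $b\le\delta$. Therefore, under hypothesis $i$,
\begin{equation}\label{mass}
\Ex\,\mu_{f_B}(u\in I_i)\ge1-2\delta .
\end{equation}

\emph{The information in the queries.} Consider an algorithm with error at most $\varepsilon$ on $\cQ_n^\infty(\kappa,H^0)$. We run it on $f_B$ for every $B$, stopping it when its query budget is spent. The pair $(f_B(x),\nabla f_B(x))$ is determined by $x$ and $Bx$. The product $\nabla^2f_B(x)v$ is determined by $x$, $v$, $Bx$ and $Bv$. So it suffices to bound from below the number $q$ of products with $B$. We may assume that $q\le n$, and that the algorithm multiplies $B$ by adaptively chosen orthonormal vectors $v_1,\dots,v_q$.

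In the space of symmetric matrices with the trace inner product, $G$ is an isotropic Gaussian vector of variance $2/n$. Knowing $Bv_1,\dots,Bv_l$ is equivalent to knowing the projections of $B$ on the mutually orthogonal subspaces $\mathcal S_1,\dots,\mathcal S_l$, where
\[
\mathcal S_l:=\{v_lw^\top+wv_l^\top:\ w\perp v_1,\dots,v_{l-1}\}.
\]
Given the internal randomness of the algorithm, $\mathcal S_l$ is determined by the earlier projections. By induction, the projection of $B$ on $\mathcal S_l$ is conditionally an isotropic Gaussian vector of variance $2/n$. Its mean is $\frac{s_i}nv_lv_l^\top$, because $v_lv_l^\top$ is the projection of $\Id$ on $\mathcal S_l$. Each product thus adds $s_i^2/(4n)$ to the Kullback--Leibler divergence between hypotheses $i$ and $0$. Let $P_i$ be the law of the output under hypothesis $i$. Pinsker's inequality gives
\begin{equation}\label{pinsker}
\TV(P_i,P_0)\le|s_i|\sqrt{\frac q{8n}}\le\frac{4\lambda}b\sqrt{\frac q{8n}} .
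\end{equation}

\emph{Conclusion.} By \eqref{mass} and the accuracy of the algorithm, $P_i(u\in I_i)\ge1-3\delta-\varepsilon=2\delta$ for every $i\ge1$. The intervals are disjoint, so $P_0(u\in I_i)\le1/K\le\delta$ for some $i\ge1$. For this $i$, \eqref{pinsker} yields
\[
q\ge\frac{\delta^2b^2}{2\lambda^2}\,n .
\]
Each query uses at most two products with $B$, which completes the proof.
\end{proof}

Combining Theorems \ref{upper} and \ref{lower}, we obtain the exact exponent in two settings.

\begin{corollary}\label{exponent}
Fix $0<\varepsilon<1$. As $n\to\infty$:
\begin{enumerate}
\item[\rm(i)] $\Comp(\cQ_n^\infty(\kappa,H),\varepsilon)=n^{1+o(1)}$ for every $\kappa>1$ and every sequence $H\ge H^0$;
\item[\rm(ii)] $\Comp(\cQ_n(\kappa),\varepsilon)=n^{1+o(1)}$ for every $1<\kappa\le\kappa_0$.
\end{enumerate}
\end{corollary}

\begin{remark}
Lemma \ref{AC} and Theorem \ref{lower} already separate strongly convex from strongly quasiconvex potentials by a factor $n^{1/2-o(1)}$, for every fixed $\kappa>1$. For $\kappa\le\min\{\kappa_0,2\}$ and $\varepsilon=1/10$, Lemma \ref{OAI} and Corollary \ref{exponent} show that the exponent jumps from zero to one. Theorem \ref{lower} applies in particular to every discretization of \eqref{sde}, with any schedule of damping and temperature.
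\end{remark}

\section{Conclusions}

Strong quasiconvexity gives dimension-free rates for minimization, but not for sampling. For every condition number above one, the noisy inertial system can be exponentially slow, and every first-order sampler needs a number of queries at least linear in the dimension. Estimating the volumes of the sublevel sets attains the exponent one for very smooth potentials and, with the sampler of \cite{oai}, for well-conditioned $C^2$ potentials.

Two questions remain. For $C^2$ potentials with $\kappa>\kappa_0$, we have only placed the exponent between $1$ and $3/2$. By Theorem \ref{correct}, a version of Lemma \ref{OAI} for every fixed condition number would show that it equals one. In addition, the power of $\kappa$ in Theorem \ref{upper}(i) has not been optimized, and the best joint dependence on $n$ and $\kappa$ is unknown.

\end{document}
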